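\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\allowdisplaybreaks[1]
\newtheorem{them}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{cor}{Corollary}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}^{\beta}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\cost}[1]{\xrightarrow{\;#1\;}}

\title{Sharp Minimax Rates for Doubly Decomposed\\ Tensor Regression of Infinite Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The minimax rate of additive-multiplicative nonparametric regression is
determined for models with infinitely many components. For a $\beta$-smooth
function of an $I_1\times\dots\times I_K$ tensor whose $m$th component has norm
$O(m^{-\gamma})$, $\gamma>1$, the squared risk is of exact order
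$n^{-2\beta/(2\beta+d)}$, where $d$ is the smaller of
$\max_kI_k-1+2\beta/(2\gamma-1)$ and $\sum_k(I_k-1)$. This improves the bound of
Imaizumi and Hayashi by a power of $n$. We also find the rate, including its
logarithmic factor, under a polynomial bound on the Sobolev norms of the
components. A single Bayesian estimator built from Gaussian processes attains
all of these rates without knowing the smoothness, the decay, or the rank.
\end{abstract}

\section{Introduction}

In \emph{tensor regression}, a scalar is predicted from a multi-dimensional
array. The data $\mathcal D_n=\{(Y_i,X_i)\}_{i=1}^n$ follow
\begin{align*}
 Y_i=f^0(X_i)+u_i,\qquad X_i\in\mathbb R^{I_1\times\dots\times I_K},
\end{align*}
with independent $N(0,\sigma^2)$ noise $u_i$ and known $\sigma$. We take $K\ge2$
and order the modes so that $I_1\ge\dots\ge I_K\ge2$. For a $\beta$-smooth
function of $d$ variables, the best possible squared error is
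\begin{align}\label{eq:rate}
 n^{-2\beta/(2\beta+d)}.
\end{align}
Without further structure $d=\prod_kI_k$, and the rate is very slow.

Imaizumi and Hayashi~\cite{IH} introduced \emph{additive-multiplicative
nonparametric regression (AMNR)} to reduce $d$. It expands the input into
rank-one tensors and the function into $M^*$ products of local functions. For
finite $M^*$ they obtain \eqref{eq:rate} with $d=I_1$. A general smooth function
has $M^*=\infty$, and this is the subject of their main theorem
\cite[Theorem~2]{IH}. If the $m$th product has norm $O(m^{-\gamma})$, that
theorem gives the bound
\begin{align}\label{eq:IH}
 \big(n^{-2\beta/(2\beta+I_1)}\big)^{\gamma/(1+\gamma)},
 \quad\text{that is, \eqref{eq:rate} with}\quad d=I_1+\frac{2\beta+I_1}{\gamma},
\end{align}
for an estimator tuned with $\beta$ and $\gamma$. Later minimax theory
\cite{Kanagawa,Suzuki16} concerns finite rank. To our knowledge, the optimal
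rate for infinite $M^*$ has not been found.

In this paper we find it. Write $d_k=I_k-1$. The results are as follows.
\begin{itemize}
\item Under the same smoothness and decay conditions, with $\gamma>1$, the
minimax rate is \eqref{eq:rate} with
\[
 d=\min\Big\{d_1+\frac{2\beta}{2\gamma-1},\ d_1+\dots+d_K\Big\}.
\]
Infinite rank thus costs at most $2\beta/(2\gamma-1)$ dimensions, however large
the tensor is. For $\gamma\le1$ the decay condition gives no gain.
\item If the Sobolev norms of the products are summable, infinite rank costs
nothing. If they obey a weaker polynomial bound, a third regime appears, whose
exact rate can contain a fractional power of $\log n$.
\item One posterior mean attains every one of these rates up to a constant. Its
prior depends only on the shape of the tensor.
\end{itemize}

\section{AMNR and Its Function Spaces}

We begin with notation. Let $\mathcal X^{(k)}$ be the unit sphere of
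$\mathbb R^{I_k}$, which has dimension $d_k$. Let $\|\cdot\|_2$ be the $L_2$ norm
for the uniform probability measure on
$\mathcal S=\mathcal X^{(1)}\times\dots\times\mathcal X^{(K)}$. A \emph{product}
is a function $v_1\otimes\dots\otimes v_K:x\mapsto\prod_kv_k(x^{(k)})$ on
$\mathcal S$, and the $v_k$ are its \emph{local functions}.

For $j\ge0$, the \emph{band} $W_j^{(k)}$ is the span of the spherical harmonics on
$\mathcal X^{(k)}$ of degrees $2^j-1,\dots,2^{j+1}-2$. We use the following
standard facts \cite[Chapter~1]{DaiXu}. The bands form an orthogonal
decomposition of $L_2(\mathcal X^{(k)})$. Both $W_j^{(k)}$ and its subspace of
even functions have dimension of order $2^{jd_k}$. For an orthonormal basis of
either space, the sum of the squares of the basis functions is constant and
equal to the dimension.

For $\bj=(j_1,\dots,j_K)$, put $|\bj|=\sum_kj_k$, and let $\Delta_\bj$ be the
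orthogonal projection onto the \emph{block}
$W_\bj=\bigotimes_kW_{j_k}^{(k)}$. Define
\[
 \|g\|_{\W}^2=\sum_\bj4^{\beta\max_kj_k}\|\Delta_\bj g\|_2^2,\qquad
 |g|_s^2=\sum_\bj4^{s|\bj|}\|\Delta_\bj g\|_2^2 .
\]
The first is equivalent to the usual Sobolev norm of order $\beta$ on
$\mathcal S$. For a local function, $|v|_s$ is defined in the same way with one
index, and is its Sobolev norm of order $s$. We have $|g|_0=\|g\|_2$,
$\|g\|_{\W}\le|g|_\beta$, and $|\bigotimes_kv_k|_s=\prod_k|v_k|_s$.

\subsection{The Model}

As in \cite{IH}, every input is supplied with a CP decomposition
\[
 X=\sum_{r=1}^R\lambda_r\,x_r^{(1)}\otimes\dots\otimes x_r^{(K)},\qquad
 x_r=(x_r^{(1)},\dots,x_r^{(K)})\in\mathcal S,
\]
which we regard as part of the observation. For a function $g$ on $\mathcal S$,
let $(Tg)(X)=\sum_r\lambda_rg(x_r)$. AMNR is the model
\begin{align}\label{eq:model}
 f^0=Tg,\qquad g=\sum_{m=1}^{M^*}g_m,\qquad
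 g_m=f_m^{(1)}\otimes\dots\otimes f_m^{(K)},
\end{align}
where $M^*\le\infty$ and the series converges in $L_2$.

\section{Layered GP Estimator}

\subsection{Random Truncation}

The estimator of \cite{IH} keeps a fixed number of products and gives each local
function a Gaussian process (GP) prior. We keep this form, but let the number of
products, their sizes, and their frequencies be random. The products are drawn
in groups, which we call \emph{layers}.

Put $p_j^{(k)}=\sum_{i\le j}\dim W_i^{(k)}$ and $p_\bj=\sum_kp_{j_k}^{(k)}$, so that
$p_\bj$ is of order $\max_k2^{j_kd_k}$. Let $Z_i^{(k)}(x,y)$ be the kernel of the
orthogonal projection onto $W_i^{(k)}$.

\subsection{Estimation Method}

\begin{itemize}
\item \textbf{Step 1: Shape of a layer.} Draw $M\ge1$ and $\bj$ with probability
proportional to $\exp(-Mp_\bj)$. Draw each $j_k'$ independently and uniformly from
$\{0,\dots,j_k\}$. Independently draw a weight $w=2^\nu$, $\nu\in\mathbb Z$, with
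probability proportional to $4^{-|\nu|}$.
\item \textbf{Step 2: Local functions.} For $m\le M$ and $k\le K$, draw independent
centered GPs $\xi_m^{(k)}$ with covariance kernels
\[
 \frac1{p_{j_k}^{(k)}}\sum_{i=j_k'}^{j_k}4^{(j_k-i)^2}Z_i^{(k)}(x,y).
\]
The layer is $\Xi=w\sum_{m=1}^M\bigotimes_k\xi_m^{(k)}$.
\item \textbf{Step 3: Prior.} Let $\Xi_1,\Xi_2,\dots$ be independent layers and
$G_Q=\Xi_1+\dots+\Xi_Q$. The prior $\Pi$ is the law of $G=G_Q$, where $Q\ge0$ is
drawn independently with probability $2^{-Q-1}$.
\item \textbf{Step 4: Estimator.} Using the Gaussian likelihood, take the
posterior mean $\hat f_n=\int TG\,d\Pi(G\mid\mathcal D_n)$.
\end{itemize}

\paragraph{Remark}
A CP decomposition leaves some signs undetermined. Our upper bounds allow any
convention for them. Our lower bounds use only functions that are even in each
of the $K$ arguments, so they also hold when $g$ is required not to depend on
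the signs.

\section{Theoretical Analysis}\label{sec:theory}

We use the loss of \cite{IH}, given by $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$. The inputs
are i.i.d.\ with law $P$ and independent of the noise, and
$\|f\|_P^2=Ef(X)^2$.

\begin{asmp}\label{asmp:design}
There is a constant $B$ such that
\begin{itemize}
\item[(a)] $\|Tg\|_P\le B\|g\|_2$ for every $g$;
\item[(b)] $\sum_r|\lambda_r|\le B$ almost surely, and $\|Tg\|_P\ge B^{-1}\|g\|_2$
for every $g$ that is even in each argument.
\end{itemize}
\end{asmp}

All upper bounds use only (a). It holds if $R$ and the $\lambda_r$ are bounded and
each $x_r$ has a bounded density, with arbitrary dependence among them. Part (b)
excludes degenerate designs and is used only for lower bounds. For example, it
holds for any fixed $R$ if the $x_r$ are independent and uniform and the
$\lambda_r$ are positive, bounded, and independent of them. Indeed, in that case
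$\|Tg\|_P^2\ge E[\sum_r\lambda_r^2]\,\|g\|_2^2$.

For a class $\G$ of functions on $\mathcal S$, put
\[
 \Risk_n(\G)=\sup_{g\in\G}E\|\hat f_n-Tg\|_n^2,\qquad
 \Risk_n^*(\G)=\inf_{\tilde f}\sup_{g\in\G}E\|\tilde f-Tg\|_n^2,
\]
where $f^0=Tg$ and the infimum is over all estimators. Throughout, $\beta>0$ is
arbitrary. Positive constants $c,C$, and those implied by $\asymp$, may depend on
$K,I_1,\dots,I_K,\beta,\sigma,B$ and on the parameters $L,\gamma,\tau$ below. They
never depend on $n$, $M^*$, or $S$. The proofs are in the appendices.

\subsection{Estimation with Finite $M^*$ or Summable Components}

Let $\mathcal N(S)$ be the class of functions \eqref{eq:model} with
$\sum_m\prod_k|f_m^{(k)}|_\beta\le S$. The rank $M^*$ is unrestricted.

\begin{them}\label{thm:finite}
Under Assumption~\ref{asmp:design}(a), for all $n\ge2$ and $S\ge1$,
\[
 \Risk_n(\mathcal N(S))\le C\,S^{2d_1/(2\beta+d_1)}\,n^{-2\beta/(2\beta+d_1)}.
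\]
If also Assumption~\ref{asmp:design}(b) holds and $S\le n^{\beta/d_1}$, then
$\Risk_n^*(\mathcal N(S))$ is of the same order.
\end{them}

Compared with \cite[Theorem~1]{IH}, the change from $I_1$ to $d_1$ only reflects
that the local inputs lie on spheres. The substantial change is that the rank
has disappeared, with no logarithmic loss. For $M^*$ products of local functions
of bounded norm, the bound grows as $(M^*)^{2d_1/(2\beta+d_1)}$.

\subsection{Estimation with Infinite $M^*$}

Fix $L\ge1$ and $\gamma>0$. Let $\G(\gamma)$ be the class of functions
\eqref{eq:model} with
\begin{align}\label{eq:class}
 \|g\|_{\W}\le L,\qquad\|g_m\|_2\le Lm^{-\gamma}\quad(m\ge1).
\end{align}
These are the smoothness and decay conditions of \cite{IH}, with explicit
constants.\footnote{There the decay is stated for $\sum_rg_m(x_r)$. For fixed $R$,
its $L_2$ norm on $\mathcal S^R$ is equivalent to $\|g_m\|_2$.} The products need
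not be orthogonal, and no bound is placed on the smoothness of their local
functions. The following is our main result.

\begin{them}\label{thm:main}
Under Assumption~\ref{asmp:design}, as $n\to\infty$,
\[
 \Risk_n(\G(\gamma))\asymp\Risk_n^*(\G(\gamma))\asymp n^{-2\beta/(2\beta+d_\gamma)},
\]
where
\[
 d_\gamma=\begin{cases}
 \min\big\{d_1+\frac{2\beta}{2\gamma-1},\ d_1+\dots+d_K\big\},&\gamma>1,\\[2pt]
 d_1+\dots+d_K,&\gamma\le1.
 \end{cases}
\]
\end{them}

For $\gamma>1$ we have $2\beta/(2\gamma-1)<(2\beta+I_1)/\gamma$. Hence the rate is
polynomially faster than \eqref{eq:IH}, and this remains true if $I_1$ is replaced
by $d_1$ in \eqref{eq:IH}. For $\gamma\le1$, the lower bound shows that no
estimator satisfies \eqref{eq:IH} uniformly over $\G(\gamma)$ when
$\sum_kd_k>I_1+(2\beta+I_1)/\gamma$.

The first term in $d_\gamma$ comes from balancing
\[
 4^{-\beta J}+M^{1-2\gamma}+M2^{Jd_1}/n.
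\]
Here the frequencies are cut off at $2^J$, and $M$ products are fitted. Simply
discarding the products after the $M$th can leave a squared bias of order
$M^{2-2\gamma}$. The smaller term $M^{1-2\gamma}$ is obtained by replacing them
with a weighted random sample of $M$ of them.

One may also wish to control the local functions themselves. For
$\tau\in\mathbb R$, let $\G(\gamma,\tau)$ be the class of functions with a
representation that satisfies \eqref{eq:class} and
\[
 \textstyle\prod_k|f_m^{(k)}|_\beta\le Lm^{-\tau}\quad(m\ge1).
\]
The case $\tau=0$ corresponds to local functions in a fixed Sobolev ball. For
$\tau<1<\gamma$, put $\theta=(\gamma-1)/(\gamma-\tau)\in(0,1)$. Let $\phi$ be the
continuous function on $[0,K-1]$ with $\phi(0)=0$ and slope $d_k$ on $(k-2,k-1)$
for $k=2,\dots,K$. Define
\begin{align*}
 t_*&=\max\{t\in[0,K-1]:\phi(t)+2\beta\theta t\le2\beta(1-\theta)\},\\
 d_{\gamma,\tau}&=d_1+\min\Big\{\phi(t_*),\frac{2\beta}{2\gamma-1}\Big\}.
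\end{align*}
If $t_*<K-1$, $\phi(t_*)<2\beta/(2\gamma-1)$, and $\phi$ is differentiable at $t_*$,
put
\[
 \ell=\frac{2\beta\theta\,(b-1)}{a+2\beta\theta},\qquad
 a=\phi'(t_*),\quad b=\#\{k\ge2:d_k=a\}.
\]
In all other cases put $\ell=0$.

\begin{them}\label{thm:local}
Under Assumption~\ref{asmp:design}, for $\tau<1<\gamma$ and as $n\to\infty$,
\[
 \Risk_n(\G(\gamma,\tau))\asymp\Risk_n^*(\G(\gamma,\tau))\asymp
 \Big(\frac{(\log n)^\ell}{n}\Big)^{2\beta/(2\beta+d_{\gamma,\tau})}.
\]
\end{them}

When all $d_k$ equal $d$, this reads
\[
 d_{\gamma,\tau}=d+\min\Big\{(K-1)d,\ \frac{2\beta}{2\gamma-1},\
 \frac{2\beta(1-\theta)d}{d+2\beta\theta}\Big\}.
\]
Then $\ell=2\beta\theta(K-2)/(d+2\beta\theta)$ if the third term is strictly the
smallest, and $\ell=0$ otherwise. For $\tau>1$ the class lies in $\mathcal N(C)$,
and Theorem~\ref{thm:finite} applies.

The upper bounds extend to prediction at new inputs. Average the posterior
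predictive distributions of the response given
$\mathcal D_0,\dots,\mathcal D_{n-1}$. Let $\tilde f_n(X)$ be the median of this
average, clipped to $[-F,F]$.

\begin{cor}\label{cor:pred}
For the functions in each class with $|Tg|\le F$, the upper bounds of
Theorems~\ref{thm:finite}--\ref{thm:local} hold for $E\|\tilde f_n-Tg\|_P^2$, with
constants that also depend on $F$.
\end{cor}

\section{Related Work}

\subsection{Nonparametric Tensor Regression}

Besides \cite{IH}, the closest work is by Kanagawa et al.~\cite{Kanagawa}. They
analyze sums of products of GPs with a random rank, for a truth of finite rank
whose local functions lie in given reproducing kernel Hilbert spaces (RKHSs).
For Sobolev kernels on spheres, which require $\beta>d_1/2$, their bound is of
order $M^*n^{-2\beta/(2\beta+d_1)}$. They prove a minimax lower bound in a framework
where each component can have its own RKHS. Suzuki et al.~\cite{Suzuki16} obtain
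comparable bounds for alternating minimization. When the components share their
function spaces, as in AMNR, Theorem~\ref{thm:finite} replaces the factor $M^*$ by
a strictly smaller power throughout that range of $\beta$.

The models of Hao et al.~\cite{Hao} and Zhou et al.~\cite{Zhou} apply univariate
functions to the entries of the input and are different from \eqref{eq:model}.
Jiao and McKeague~\cite{JM} study infinite sums of products of univariate
functions of a functional covariate. They assume summability of the coefficients
and control the smoothness of every factor, and their rates are optimal up to
logarithms.

\subsection{Low-Rank Matrices and Kernels}

Rates for matrices with decaying singular values are given in \cite{NW,RT}. Rates
for smooth kernels of two variables with a given rank are found in \cite{KR,KLT},
where a minimum between a low-rank rate and a full-dimensional rate already
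appears. These works rely on spectral decompositions, which have no counterpart
for the nonorthogonal products of order $K\ge3$ allowed here.

\subsection{Other Studies}

The class $\mathcal N(S)$ lies in a ball of a tensor product Sobolev space. For
such balls Lin~\cite{Lin} showed, with univariate arguments, that the rate is the
one-dimensional rate times a power of $\log n$. Approximation of these functions
by sums of products is studied in \cite{BT}.

Several of our tools are borrowed. Bounding posterior risk by prior mass and
entropy goes back to \cite{GGV} and earlier work. Gao and Zhou~\cite{GZ} used
priors on frequency blocks to adapt without logarithmic loss. Sampling from a
series is Maurey's argument~\cite{Pisier}. Lemma~\ref{lem:width} is Dudley's
extraction argument~\cite{Dudley} combined with Warren's theorem~\cite{Warren},
and we claim no novelty for it. The composition rules in
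Appendix~\ref{app:mass} imitate those of entropy numbers, and
Corollary~\ref{cor:pred} uses the averaging device of Yang and Barron~\cite{YB}.
Our contribution is the multilevel approximation that gives the sharp prior
mass, together with the matching lower bounds.

\section{Examples}

Table~\ref{tab} evaluates the rates for a $10\times10\times10$ input with $\beta=6$
and $\gamma=2$. In the last row, the third regime of Theorem~\ref{thm:local} is
active, and the logarithm cannot be removed.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Class & Bound in \cite{IH} & Minimax rate\\
\hline
Summable Sobolev norms, $\mathcal N(1)$ & $n^{-6/11}$ (finite $M^*$) & $n^{-4/7}$\\
Decay in $L_2$, $\G(2)$ & $n^{-4/11}$ & $n^{-12/25}$\\
Decay and bounded Sobolev norms, $\G(2,0)$ & $n^{-4/11}$ & $((\log n)^{2/5}/n)^{20/41}$\\
\hline
\end{tabular}
\caption{Comparison of convergence rates.\label{tab}}
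\end{table}

For the same input with $\beta=\gamma=1$, formula \eqref{eq:IH} gives $n^{-1/12}$,
whereas the minimax rate over $\G(1)$ is the slower $n^{-2/29}$.

\section{Conclusion and Discussion}

We have determined the minimax rate of AMNR with infinitely many components and
shown that one GP mixture attains it adaptively.

The results are statistical. We give no efficient algorithm for the posterior
mean, and we do not know whether the rates can be reached in polynomial time for
$K\ge3$. The constants depend on the shape of the tensor. At the boundary
$\tau=1$ with $\gamma>1$, letting $\tau\uparrow1$ in Theorem~\ref{thm:local} gives
the upper bound $n^{-2\beta/(2\beta+d_1)+o(1)}$, but we have not determined the
exact order.

\appendix

\section{Proof of Theorem~\ref{thm:finite}}

We first bound the risk by the prior mass near the truth. We then develop tools
for that mass and for lower bounds, which serve all three theorems.

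\subsection{From Prior Mass to Risk}

In this subsection $|\cdot|$ is the Euclidean norm and $z\sim N(0,I_n)$. For a
nonempty set $A$ of unit vectors with packing numbers $N(\delta)$, we use Dudley's
bound $E\sup_{v\in A}\langle z,v\rangle\le C\int_0^2\sqrt{\log N(\delta)}\,d\delta$.
We also use Gaussian concentration: the supremum exceeds its mean by more than
$x$ with probability at most $e^{-x^2/2}$. See \cite{BLM} for both. Warren's
theorem~\cite{Warren} states that $r\ge p$ polynomials of degree at most $K$ on
$\mathbb R^p$ realize at most $(4eKr/p)^p$ sign vectors in $\{\pm1\}^r$.

\begin{lem}\label{lem:width}
Let $\Psi:\mathbb R^p\to\mathbb R^n$ be a nonzero polynomial map of degree at most
$K$, and let $A=\{\Psi(x)/|\Psi(x)|:\Psi(x)\ne0\}$. Then
$E\sup_{v\in A}\langle z,v\rangle\le C_0\sqrt p$, where $C_0$ depends only on $K$.
\end{lem}

\begin{proof}
Take $N$ points of $A$ at mutual distances at least $\delta\in(0,2]$. A uniformly
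random hyperplane through the origin separates a given pair with probability at
least $\delta/\pi$. By a union bound, some $r=\lceil2\pi\delta^{-1}\log N\rceil+p$
hyperplanes avoid all the points and separate all the pairs. Warren's theorem
gives $N\le(4eKr/p)^p$. For $y=p^{-1}\log N$, this implies
$e^y\le4eK(2\pi y/\delta+2)\le Ce^{y/2}/\delta$. Thus $\log N\le2p\log(C/\delta)$,
and Dudley's bound applies.
\end{proof}

\begin{prop}\label{prop:risk}
Under Assumption~\ref{asmp:design}(a), for every true function $f^0\in L_2(P)$,
every $g\in L_2(\mathcal S)$, and every $\epsilon>0$,
\[
 E\|\hat f_n-f^0\|_n^2\le C\Big(\|f^0-Tg\|_P^2+\epsilon^2+
 \frac{1-\log\Pi(\|G-g\|_2\le\epsilon)}n\Big).
\]
\end{prop}

\begin{proof}
Let $z_i=u_i/\sigma$ and $h_i=(TG-f^0)(X_i)/\sigma$. The log-likelihood ratio is
$\Lambda=\langle z,h\rangle-|h|^2/2$. We regard $\Pi$ and the posterior $\hat\Pi$ as
laws of $G$ together with its hyperparameters. Put $Z=\int e^\Lambda d\Pi$ and
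$\Gamma=E(-\log Z)$. Restricting the integral to $\{\|G-g\|_2\le\epsilon\}$ and
applying Jensen's inequality gives
\begin{align}\label{eq:Gamma}
 \Gamma\le-\log\Pi(\|G-g\|_2\le\epsilon)
 +\frac n{\sigma^2}\big(B^2\epsilon^2+\|f^0-Tg\|_P^2\big).
\end{align}

Let $p$ be the sum of $Mp_\bj$ over the layers of $G$. By Step~1, there is $c_1>0$
such that $Ee^{c_1Mp_\bj}\le3/2$ for one layer. Hence $\int e^{c_1p}d\Pi\le2$.
Jensen's inequality and $Ee^\Lambda=1$ yield
\begin{align}\label{eq:p}
 c_1E\int p\,d\hat\Pi\le E\log\int e^{c_1p+\Lambda}d\Pi+\Gamma\le\log2+\Gamma.
\end{align}

Now condition on the inputs. Each local function lies in a space
$\bigoplus_{i\le j}W_i^{(k)}$ of dimension $p_j^{(k)}$. The ordered list of these
dimensions determines the spaces and sums to $p$, so there are at most $2^p$ lists
with a given $p$. For a fixed list, after the weights are absorbed into the local
functions, $h$ is a polynomial map of degree at most $K$ in $p$ coefficients. The
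function $G=0$ is covered by the list with $K$ coefficients. By
Lemma~\ref{lem:width} and concentration, the probability that
$\langle z,h\rangle>|h|((C_0+2)\sqrt p+x)$ for some list and some coefficients is
at most
\[
 \sum_{p\ge1}2^pe^{-(2\sqrt p+x)^2/2}\le e^{-x^2/2}\qquad(x\ge0).
\]
So there is a random variable $V\ge0$ with $EV^2\le2$ such that, for all $G$,
$\langle z,h\rangle\le|h|(C\sqrt{p+K}+V)$. Consequently
\[
 \tfrac14|h|^2-C(p+1+V^2)\le-\Lambda.
\]
Since $\int e^{-\Lambda}d\hat\Pi=1/Z$, Jensen's inequality bounds the posterior
mean of the left side by $-\log Z$. With \eqref{eq:p} we obtain
$E\int|h|^2d\hat\Pi\le C(1+\Gamma)$. The claim follows from \eqref{eq:Gamma} and
convexity of the loss.
\end{proof}

\subsection{Prior Mass}\label{app:mass}

For a Borel set $A\subset L_2(\mathcal S)$, write $g\cost{H}A$ if
\[
 \Pr\big(g-G_Q\in A\text{ for some integer }0\le Q\le H\big)\ge e^{-H}.
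\]
We then say that $g$ is \emph{reduced} to a residual in $A$ at \emph{cost} $H$. If
$A$ is the centered $L_2$ ball of radius $\epsilon$, we write $g\cost{H}\epsilon$.
Three rules will be used.
\begin{itemize}
\item[(R1)] If $g\cost{H}A$ and $r\cost{H'}A'$ for all $r\in A$, then
$g\cost{H+H'}A'$.
\item[(R2)] If $g\cost{H}A$ and $g'\cost{H'}A'$, then $g+g'\cost{H+H'}A+A'$.
\item[(R3)] If $g\cost{H}\epsilon$ and $f^0=Tg$, then
$E\|\hat f_n-f^0\|_n^2\le C(\epsilon^2+(1+H)/n)$.
\end{itemize}
For (R1), stop at the first $Q$ with $g-G_Q\in A$. The later layers are again
i.i.d.\ and independent of the past. Rule (R2) follows from (R1) by translation.
For (R3), Step~3 gives $\Pi(\|G-g\|_2\le\epsilon)\ge2^{-H-1}e^{-H}$, and
Proposition~\ref{prop:risk} applies.

A \emph{box} with corner $\bj$ is a space $U=\bigotimes_kU^{(k)}$, where
$U^{(k)}=\bigoplus_{i=j_k'}^{j_k}W_i^{(k)}$. Every block is a box. Orthogonal
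projection onto a box maps products to products and does not increase
$|\cdot|_s$.

\begin{lem}\label{lem:layer}
Let $U$ be a box with corner $\bj$. Let $s\in\{0,\beta\}$, $t>0$, $0<\eta\le1$, and
let $M$ be a positive integer.
\begin{itemize}
\item[(a)] A sum of $M$ products $h_m\in U$ with $|h_m|_s\le t$ is reduced to
$\{r\in U:|r|_s\le C\eta t\sqrt M\}$ at cost $C(Mp_\bj\log(e/\eta)+|\log t|)$.
\item[(b)] A finite or infinite sum of products $h_m\in U$ with
$\sum_m|h_m|_s\le t$ is reduced to $\{r\in U:|r|_s\le Ct/\sqrt M\}$ at cost
$C(Mp_\bj+|\log t|)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Choose $w=2^\nu$ with $t\le w2^{s|\bj|}<2t$. The first layer has size $M$, box
$U$, and weight $w$ with probability at least $\exp\{-C(Mp_\bj+|\log t|)\}$.
Condition on this event, and let $\pi$ be the joint law of its local functions.

Write $h_m=w\bigotimes_kv_{m,k}$ with $v_{m,k}\in U^{(k)}$ and
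$|v_{m,k}|_s\le2^{sj_k}$. Let $\rho$ be the law under which the $\xi_m^{(k)}$ are
independent Gaussian vectors in $U^{(k)}$, with means $v_{m,k}$ and covariances
$\eta^2/p_{j_k}^{(k)}$ times the identity. Then
$E_\rho|\xi_m^{(k)}-v_{m,k}|_s^2\le\eta^24^{sj_k}$. The random products are
independent with means $h_m$, and $|\cdot|_s$ is multiplicative on products. So
\[
 E_\rho\Big|\Xi-\sum_mh_m\Big|_s^2
 \le Mw^24^{s|\bj|}\big((1+\eta^2)^K-1\big)\le2^{K+2}M\eta^2t^2.
\]
By Markov's inequality, the event $\mathcal E$ that the residual lies in the
stated set has $\rho(\mathcal E)\ge1/2$.

Consider one local function, and write $j=j_k$. Let $v^{[i]}$ be the part of
$v_{m,k}$ in band $i$. Twice the Kullback--Leibler divergence between its laws
under $\rho$ and $\pi$ is at most
\[
 \sum_{i\le j}\dim W_i^{(k)}\big((j-i)^2\log4+2\log(1/\eta)\big)
 +p_j^{(k)}\sum_{i\le j}4^{-(j-i)^2}\|v^{[i]}\|_2^2.
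\]
The first sum is at most $Cp_j^{(k)}\log(e/\eta)$, because
$\dim W_i^{(k)}\asymp2^{id_k}$. Since $(j-i)^2\ge s(j-i)-s^2/4$, the second sum is
at most $4^{s^2/4}4^{-sj}|v_{m,k}|_s^2\le C$. Therefore
$\mathrm{KL}(\rho,\pi)\le CMp_\bj\log(e/\eta)$. The claim follows from the data
processing inequality
$\rho(\mathcal E)\log(1/\pi(\mathcal E))\le\mathrm{KL}(\rho,\pi)+\log2$.

(b) We may assume $t'=\sum_m|h_m|_s>0$. Draw $M$ independent products, each equal
to $t'h_m/|h_m|_s$ with probability $|h_m|_s/t'$. Their average has mean
$\sum_mh_m$ and mean squared error at most $t^2/M$ in $|\cdot|_s$. Hence some sum of
$M$ products in $U$, each of norm at most $t/M$, is within $t/\sqrt M$ of
$\sum_mh_m$. Apply (a) to this sum with $\eta=1$.
\end{proof}

The residual in (b) has no low-rank structure, but it is smooth when $s=\beta$.
The next lemma reduces it further. Put
$N_\bj=\dim W_\bj\asymp2^{\sum_kj_kd_k}$.

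\begin{lem}\label{lem:ellipsoid}
Let $\mathcal J$ be a finite nonempty set of indices, $N=\sum_{\mathcal J}N_\bj$, and
$\omega_\bj\ge1$. If $r\in\bigoplus_{\mathcal J}W_\bj$ and
$\sum_{\mathcal J}\omega_\bj^{-2}\|\Delta_\bj r\|_2^2\le\epsilon^2$, then
$r\cost{H}C\epsilon$ with
\[
 H=C\sum_{\bj\in\mathcal J}N_\bj\log(e\omega_\bj)
 +C\,\#\mathcal J\,(|\log\epsilon|+\log N).
\]
\end{lem}

\begin{proof}
Put $r_\bj=\Delta_\bj r$ and $\epsilon_\bj^2=\epsilon^2N_\bj/N$. Blocks with
$\|r_\bj\|_2\le\epsilon_\bj$ are left unchanged. In any other block, choose the mode
$k$ with the largest $\dim W_{j_k}^{(k)}$, and expand $r_\bj$ in a product
orthonormal basis of the other modes. This writes $r_\bj$ as a sum of
$M=N_\bj/\dim W_{j_k}^{(k)}$ orthogonal products $h_m$, and $Mp_\bj\le CN_\bj$.

Let $t=\|r_\bj\|_2/\sqrt M$, so that $\epsilon/\sqrt N\le t\le\omega_\bj\epsilon$. Cut
each $h_m$ into $\lceil\|h_m\|_2/t\rceil$ equal pieces. By the Cauchy--Schwarz
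inequality, there are at most $2M$ pieces. Apply Lemma~\ref{lem:layer}(a) with
$s=0$ and $\eta=\epsilon_\bj/\|r_\bj\|_2$. It leaves a residual in $W_\bj$ of norm at
most $C\epsilon_\bj$. Since $\log x\le x^2$, the cost is at most
\[
 CN_\bj\Big(\log(e\omega_\bj)+\frac{\|r_\bj\|_2^2}{\omega_\bj^2\epsilon_\bj^2}\Big)
 +C(|\log\epsilon|+\log N).
\]
Add the costs by (R2), using
$\sum_\bj N_\bj\|r_\bj\|_2^2/(\omega_\bj\epsilon_\bj)^2\le N$. The residuals are
orthogonal, so their sum has norm at most $C\epsilon$.
\end{proof}

For integers $J\ge1$ and $0\le q\le(K-1)J$, define
\[
 D_J(q)=\sum_{\substack{0\le j_2,\dots,j_K\le J\\ j_2+\dots+j_K=q}}
 2^{j_2d_2+\dots+j_Kd_K}.
\]

\begin{lem}\label{lem:count}
For integers $l,i\ge0$, the sum of $N_\bj$ over the indices with $\max_kj_k=J-l$
and $|\bj|=J+q-i$ is at most $C(1+l+i)^K2^{-i}2^{Jd_1}D_J(q)$.
\end{lem}

\begin{proof}
Exchanging $j_1$ with a largest coordinate does not decrease $\sum_kj_kd_k$. At
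the price of a factor $K$, we may therefore assume $j_1=J-l$. The other
coordinates then sum to $q+l-i$. Raise $j_1$ to $J$. If $l\ge i$, lower the other
coordinates by a total of $l-i$. If $l<i$, raise them by a total of $i-l$, which
is possible within $[0,J]$ because $q\le(K-1)J$. They now sum to $q$. In the first
case $\sum_kj_kd_k$ has increased by at least $ld_1-(l-i)d_1\ge i$, and in the
second by at least $l+(i-l)=i$. No coordinate has moved by more than $l+i$, so
each image has at most $(1+2l+2i)^K$ preimages.
\end{proof}

The next proposition is the central estimate. At each frequency level, it first
samples products and then removes the low frequencies of the sampling error.

\begin{prop}\label{prop:mass}
Let $J\ge1$, $0\le q\le(K-1)J$, $S\ge1$, $M\ge1$, and $\epsilon=S2^{-\beta J}$.
Suppose that $g=\sum_mg_m$ is a sum of products, $\|g\|_{\W}\le S$, and
\begin{align}\label{eq:K}
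 \sum_m\min\big\{\|g_m\|_2,\ 2^{-\beta(J+q)}|g_m|_\beta\big\}\le\epsilon\sqrt M.
\end{align}
Then $g\cost{H}C\epsilon$ with $H=C2^{Jd_1}(M+D_J(q))+CJ^K\log S$.
\end{prop}

\begin{proof}
The part of $g$ in the blocks with $\max_kj_k>J$ has norm at most $\epsilon$. For
$l=0,\dots,J$, divide the blocks with $\max_kj_k=J-l$ according to the first mode
that attains the maximum. This gives at most $K$ boxes, whose corners satisfy
$p_\bj\le C2^{(J-l)d_1}$. Fix one such box $U$, and put
\[
 A_l=2^{\beta(J+q)-l/8},\quad t_l=2^{l/8}\epsilon\sqrt M,\quad
 M_l=\lceil2^{l/2}M\rceil,\quad\epsilon_l=2^{-l/8}\epsilon.
\]
Note that $t_l/\sqrt{M_l}\le\epsilon_l$.

Split the products according to whether $|g_m|_\beta\le A_l\|g_m\|_2$. By
\eqref{eq:K}, those that satisfy this inequality have
$\sum|g_m|_\beta\le A_lt_l$, and the others have $\sum\|g_m\|_2\le t_l$. Project both
groups onto $U$ and apply Lemma~\ref{lem:layer}(b) with $M_l$, taking $s=\beta$ for
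the first group and $s=0$ for the second. The projection of $g$ is reduced to
$r+r'$, where $r,r'\in U$ and
\[
 |r|_\beta\le CA_l\epsilon_l,\qquad\|r'\|_2\le C\epsilon_l.
\]
The cost is at most $C(2^{-l/2}2^{Jd_1}M+J+\log S+\log M)$.

Let $\mathcal J$ index the blocks of $U$ with
$\omega_\bj:=A_l2^{-\beta|\bj|}\ge1$. The part of $r$ outside these blocks has $L_2$
norm at most $C\epsilon_l$. The part inside satisfies the hypothesis of
Lemma~\ref{lem:ellipsoid} with radius $C\epsilon_l$. Every $\bj\in\mathcal J$ has
$|\bj|=J+q-i$ for an integer $i\ge l/(8\beta)$, and then $\omega_\bj\le2^{\beta i}$.
By Lemmas~\ref{lem:ellipsoid} and~\ref{lem:count}, $r+r'$ is reduced to norm
$C\epsilon_l$ at cost
\[
 C2^{Jd_1}D_J(q)\sum_{i\ge l/(8\beta)}(1+l+i)^{K+1}2^{-i}
 +C\,\#\mathcal J\,(J+\log S).
\]

Combine the two steps by (R1), and all the boxes by (R2). The double series in
$l$ and $i$ converges, and $\sum_l\epsilon_l\le C\epsilon$. There are $(J+1)^K$
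blocks in total. The remaining terms $J^{K+1}$ and $J\log M$ are at most
$C2^{Jd_1}M$, which gives the stated cost.
\end{proof}

\subsection{A Lower Bound}

\begin{lem}\label{lem:lower}
Let Assumption~\ref{asmp:design} hold. Let $\psi_1,\dots,\psi_N$ be orthonormal and
even in each argument, with $\sum_a\psi_a^2\equiv N$. If $\G$ contains every
$\sum_a\vartheta_a\psi_a$ with $\max_a|\vartheta_a|\le\epsilon/\sqrt N$, then
$\Risk_n^*(\G)\ge c\min\{N/n,\epsilon^2,1\}$.
\end{lem}

\begin{proof}
Let $\Phi_i=(T\psi_a(X_i))_{a\le N}$, and let $\mu_1,\dots,\mu_N$ be the eigenvalues
of $\hat\Sigma=n^{-1}\sum_i\Phi_i\Phi_i^\top$. With $\delta=\epsilon/\sqrt N$, give
the $\vartheta_a$ independent priors with density
$\delta^{-1}\cos^2(\pi x/(2\delta))$ on $[-\delta,\delta]$. This density has Fisher
information $\pi^2/\delta^2$. Given the inputs, the matrix van Trees inequality
\cite{vanTrees,GL} states that the error matrix of any estimator, averaged over
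the prior, satisfies
\[
 E(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)^\top\succeq
 \big(n\sigma^{-2}\hat\Sigma+\pi^2\delta^{-2}I\big)^{-1}.
\]
The Bayes estimator of $f^0(X_i)$ is $\Phi_i^\top\hat\vartheta$, with
$\hat\vartheta$ the posterior mean, and its loss is
$(\hat\vartheta-\vartheta)^\top\hat\Sigma(\hat\vartheta-\vartheta)$. By the
Cauchy--Schwarz inequality,
\[
 \Risk_n^*(\G)\ge E\sum_a\frac{\mu_a}{n\sigma^{-2}\mu_a+\pi^2\delta^{-2}}
 \ge\frac{(E\operatorname{tr}\hat\Sigma)^2}
 {n\sigma^{-2}E\operatorname{tr}\hat\Sigma^2+\pi^2\delta^{-2}E\operatorname{tr}\hat\Sigma}.
\]
The eigenvalues of $E\hat\Sigma$ lie in $[B^{-2},B^2]$, and
$|\Phi_i|\le\sum_r|\lambda_r|\sqrt N\le B\sqrt N$. Hence
$E\operatorname{tr}\hat\Sigma\asymp N$ and
$E\operatorname{tr}\hat\Sigma^2\le B^4(N+N^2/n)$. The right side is therefore at
least $c/(n/N+1+\epsilon^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
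Take $J=\lceil\log_2(S^2n)/(2\beta+d_1)\rceil$ and $\epsilon=S2^{-\beta J}$. Both
$\epsilon^2$ and $2^{Jd_1}/n$ are of the order of the claimed rate, and
$\log S\le CJ$. Every $g\in\mathcal N(S)$ satisfies the hypotheses of
Proposition~\ref{prop:mass} with $q=0$ and $M=1$. Since $D_J(0)=1$, the cost is at
most $C2^{Jd_1}$, and (R3) gives the upper bound.

For the lower bound, let $\psi_a=\varphi_a\otimes1\otimes\dots\otimes1$, where the
$\varphi_a$ form an orthonormal basis of the even part of $W_J^{(1)}$. Each function
in Lemma~\ref{lem:lower} is then one product with $|g|_\beta\le2^{\beta J}\epsilon=S$.
The lemma gives the claim, because the rate is at most $1$ when
$S\le n^{\beta/d_1}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{lem}\label{lem:two}
For $g\in\G(\gamma)$ and $J\ge1$, we have $g\cost{H}C2^{-\beta J}$ with
\[
 \text{(i)}\ \ H=C2^{J(d_1+\dots+d_K)},\qquad\text{and, if }\gamma>1,\qquad
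 \text{(ii)}\ \ H=C2^{Jd_1}2^{2\beta J/(2\gamma-1)}.
\]
\end{lem}

\begin{proof}
Let $U$ be the box formed by all blocks with $\max_kj_k\le J$. Projecting $g$ onto
$U$ changes it by at most $L2^{-\beta J}$, so it suffices to reduce the projection.

(i) Apply Lemma~\ref{lem:ellipsoid} with $\omega_\bj=2^{\beta(J-\max_kj_k)}$ and
$\epsilon=L2^{-\beta J}$. The cost is at most
$C\sum_{l=0}^J(1+l)2^{(J-l)(d_1+\dots+d_K)}+CJ^{K+1}$.

(ii) Let $M$ be the smallest power of two with $M\ge2^{2\beta J/(2\gamma-1)}$, so
that $M^{1/2-\gamma}\le2^{-\beta J}$. Project every $g_m$ onto $U$, and take $s=0$ in
Lemma~\ref{lem:layer}. The norms of the products with $m\ge M$ sum to at most
$CM^{1-\gamma}$. Part (b) reduces their sum to norm $CM^{1/2-\gamma}$ at cost
$CM2^{Jd_1}$.

For $l=1,\dots,\log_2M$, put $M_l=2^{-l}M$. The $M_l$ products with
$M_l\le m<2M_l$ have norms at most $LM_l^{-\gamma}$. Part (a) with
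$\eta=2^{-l\gamma}$ reduces their sum to norm
\[
 C2^{-l\gamma}M_l^{1/2-\gamma}=C2^{-l/2}M^{1/2-\gamma}
\]
at cost $C(l2^{-l}M2^{Jd_1}+J)$. Summing over $l$ by (R2), and using
$\log_2M\le CJ$, proves (ii).
\end{proof}

The next lemma supplies the functions for the lower bounds.

\begin{lem}\label{lem:cube}
Let $0\le q_0\le(K-1)J$, $1\le M_0\le D_J(q_0)$, and $0<c_0\le1$. There are an
integer $M\asymp M_0$ and a class $\G_0$ such that
\[
 \Risk_n^*(\G_0)\ge c\min\{2^{Jd_1}M_0/n,\ c_0^24^{-\beta J}\}.
\]
Every $g\in\G_0$ has $\|g\|_{\W}\le c_0$ and is a sum of $M$ products $h_i$ with
\[
 \|h_i\|_2\le c_02^{-\beta J}/\sqrt M,\qquad
 |h_i|_\beta\le2^{\beta(J+q_0)}\|h_i\|_2.
\]
The constants do not depend on $J,q_0,M_0,c_0$.
\end{lem}

\begin{proof}
We have $D_J(0)=1$. Also $D_J(q+1)\le K2^{d_1}D_J(q)$, since every index with sum
$q+1$ arises by raising one coordinate of an index with sum $q$. So the smallest
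$q$ with $D_J(q)\ge M_0$ satisfies $q\le q_0$ and $D_J(q)\asymp M_0$.

For each index $(j_2,\dots,j_K)$ in the sum defining $D_J(q)$, take the tensor
products of orthonormal bases of the even parts of
$W_{j_2}^{(2)},\dots,W_{j_K}^{(K)}$. List all these functions as $e_1,\dots,e_M$.
Then $M\asymp D_J(q)$ and $\sum_ie_i^2\equiv M$. Let $\{\varphi_a\}$ be an
orthonormal basis of the even part of $W_J^{(1)}$. The $N\asymp2^{Jd_1}M$ functions
$\varphi_a\otimes e_i$ satisfy the conditions of Lemma~\ref{lem:lower}. Let $\G_0$
be the class described there with $\epsilon=c_02^{-\beta J}$.

Its members have the form $\sum_iv_i\otimes e_i$ with
$\|v_i\|_2\le\epsilon/\sqrt M$. All blocks involved have $\max_kj_k=J$ and
$|\bj|=J+q$, which gives the remaining norm bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $J$ with $2^{J(2\beta+d_\gamma)}\asymp n$. Lemma~\ref{lem:two} and (R3) bound
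the risk by $C(4^{-\beta J}+2^{Jd_\gamma}/n)$, which is the claimed rate.

For the lower bound, apply Lemma~\ref{lem:cube} with $q_0=(K-1)J$ and
$M_0=2^{J(d_\gamma-d_1)}$. This is allowed because
$D_J(q_0)=2^{J(d_2+\dots+d_K)}$. It remains to show $\G_0\subset\G(\gamma)$.

If $\gamma>1$, then $M\le C2^{2\beta J/(2\gamma-1)}$. So
$\|h_i\|_2\le Cc_0M^{-\gamma}\le Li^{-\gamma}$ for $i\le M$, provided the constant
$c_0$ is small enough.

If $\gamma\le1$, then $\sum_mm^{-\gamma}=\infty$. We can therefore choose disjoint
finite sets of indices, one for each $i$, on which $Lm^{-\gamma}$ sums to at least
$\|h_i\|_2$. Distribute $h_i$ over its set in proportion to $m^{-\gamma}$. This
gives a representation that satisfies \eqref{eq:class}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:local} and Corollary~\ref{cor:pred}}

Put $F_J(q)=4^{\beta J-\beta\theta(J+q)}$. For $A=2^{\beta(J+q)}$ and
$m_0=A^{1/(\gamma-\tau)}\ge1$, we have
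\begin{align}\label{eq:m0}
 A^{-1}m_0^{1-\tau}=m_0^{1-\gamma}=A^{-\theta}=2^{-\beta J}\sqrt{F_J(q)}.
\end{align}
Since $\tau<1<\gamma$, the left side of \eqref{eq:K} for $g\in\G(\gamma,\tau)$ is at
most
\[
 L\sum_{m\le m_0}A^{-1}m^{-\tau}+L\sum_{m>m_0}m^{-\gamma}\le Cm_0^{1-\gamma}.
\]
Proposition~\ref{prop:mass}, with $S=L$ and $M=1+CF_J(q)$, thus gives
\begin{align}\label{eq:third}
 g\cost{H}C2^{-\beta J},\qquad H=C2^{Jd_1}\big(D_J(q)+F_J(q)\big)
\end{align}
for every $0\le q\le(K-1)J$.

We now balance the two terms. If $t_*<K-1$ and $\phi$ is differentiable at $t_*$,
let $\ell_0=2\beta\theta(b-1)/(a+2\beta\theta)$, with $a=\phi'(t_*)$ and
$b=\#\{k\ge2:d_k=a\}$. Otherwise let $\ell_0=0$.

\begin{lem}\label{lem:balance}
For all large $J$, there is $q_J\in\{0,\dots,(K-1)J\}$ such that
$D_J(q_J)\asymp2^{J\phi(t_*)}J^{\ell_0}$ and $D_J(q_J)\le CF_J(q_J)$. If $t_*<K-1$,
then also $F_J(q_J)\le CD_J(q_J)$.
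\end{lem}

\begin{proof}
If $t_*=K-1$, take $q_J=(K-1)J$. Then $D_J(q_J)=2^{J\phi(t_*)}\le F_J(q_J)$ by the
definition of $t_*$.

Otherwise $0<t_*<K-1$ and $\phi(t_*)+2\beta\theta t_*=2\beta(1-\theta)$. Hence
\begin{align}\label{eq:F}
 F_J(q)=2^{J\phi(t_*)-2\beta\theta(q-t_*J)}.
\end{align}
If $\phi$ has a corner at $t_*$, let $a$ be the average of the two adjacent slopes
and let $b=0$. In either case $\phi(t_*)=at_*+\sum_{k\ge2}(d_k-a)_+$. For an index
with $j_2+\dots+j_K=q$, it follows that
\[
 \sum_{k\ge2}j_kd_k=J\phi(t_*)+a(q-t_*J)
 -\sum_{k\ge2:\,d_k>a}(d_k-a)(J-j_k)-\sum_{k\ge2:\,d_k<a}(a-d_k)j_k.
\]
Once the coordinates with $d_k\ne a$ are fixed, the others can be chosen in at
most $(J+1)^{(b-1)_+}$ ways. Summing geometric series gives
\begin{align}\label{eq:D}
 D_J(q)\le C\,2^{J\phi(t_*)+a(q-t_*J)}J^{(b-1)_+}.
\end{align}
Take
\[
 q_J=\Big\lfloor t_*J-\frac{(b-1)_+\log_2J}{a+2\beta\theta}\Big\rfloor.
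\]
We check that \eqref{eq:D} can be reversed at $q_J$, up to a constant. Let
$b'=\#\{k\ge2:d_k>a\}$. Keep only the indices with $j_k=J$ for $d_k>a$ and $j_k=0$
for $d_k<a$. If $b=0$, then $t_*=b'$ and $q_J=b'J$, so there is one such index. If
$b\ge1$, the remaining $b$ coordinates must sum to $q_J-b'J$. Since
$(q_J-b'J)/J\to t_*-b'\in(0,b)$, they can be chosen in at least $cJ^{b-1}$ ways.
Substituting $q_J$ in \eqref{eq:F} and \eqref{eq:D} now shows that both $F_J(q_J)$
and $D_J(q_J)$ are of order $2^{J\phi(t_*)}J^{\ell_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Choose $J$ with $2^{J(2\beta+d_{\gamma,\tau})}\asymp n/(\log n)^\ell$, and put
\[
 M_0=\min\big\{D_J(q_J),\ 2^{2\beta J/(2\gamma-1)}\big\}.
\]
By Lemma~\ref{lem:balance}, $2^{Jd_1}M_0\asymp2^{Jd_{\gamma,\tau}}J^\ell$. So both
$4^{-\beta J}$ and $2^{Jd_1}M_0/n$ are of the order of the claimed rate.

Every $g\in\G(\gamma,\tau)$ is reduced to norm $C2^{-\beta J}$ at cost
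$C2^{Jd_1}D_J(q_J)$. This follows from \eqref{eq:third} if $t_*<K-1$, and from
Lemma~\ref{lem:two}(i) if $t_*=K-1$. Taking the better of this and
Lemma~\ref{lem:two}(ii) gives the cost $C2^{Jd_1}M_0$. Rule (R3) proves the upper
bound.

For the lower bound, apply Lemma~\ref{lem:cube} with $q_0=q_J$ and this $M_0$. We
must show $\G_0\subset\G(\gamma,\tau)$. Define $A$ and $m_0$ as above with $q=q_J$.
Since $M\le C2^{2\beta J/(2\gamma-1)}$ and $M\le CF_J(q_J)$, \eqref{eq:m0} gives
\[
 2^{-\beta J}\sqrt M\le C\min\{M^{1-\gamma},\ m_0^{1-\gamma}\}.
\]
Let $m_1=M\lceil m_0/M\rceil$, so that $m_0\le m_1\le2\max\{M,m_0\}$. Cut each $h_i$
into $m_1/M$ equal pieces. Use the pieces as the products $g_m$ with
$m_1<m\le2m_1$, and set all other $g_m$ to zero. For a small enough constant
$c_0$, these products satisfy
\[
 \|g_m\|_2\le c_02^{-\beta J}\sqrt M/m_1\le Cc_0m_1^{-\gamma}\le Lm^{-\gamma}.
\]
Since $m\ge m_0$, we also have $A\le m^{\gamma-\tau}$, and hence
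$|g_m|_\beta\le A\|g_m\|_2\le Lm^{-\tau}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pred}]
Let $\kappa(X)$ be the Kullback--Leibler divergence
$\mathrm{KL}(N(f^0(X),\sigma^2),\bar\pi_X)$, where $\bar\pi_X$ is the averaged
predictive distribution at a new input $X$. By the chain rule, the quantity
$\Gamma$ in \eqref{eq:Gamma} is the sum of the expected divergences for the $n$
predictive distributions. Convexity gives $E\kappa(X)\le\Gamma/n$.

Let $\mu(X)$ be the median of $\bar\pi_X$, and let $\Phi$ be the standard normal
distribution function. Pinsker's inequality gives
\[
 \big|\Phi\big((\mu(X)-f^0(X))/\sigma\big)-\tfrac12\big|^2\le\kappa(X)/2.
\]
Therefore $|\tilde f_n-f^0|^2\le\min\{|\mu-f^0|,2F\}^2\le C\kappa$. By
\eqref{eq:Gamma}, the bound of Proposition~\ref{prop:risk} holds for
$E\|\tilde f_n-f^0\|_P^2$. All three upper bounds were derived from that bound.
\end{proof}

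\end{document}
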